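# Discrepancy Bounds for Lévy Processes and the Sector Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The risk bounds of Zhang and Tao (2013) for Lévy processes contain a discrepancy term, which measures how much the risk of a function changes between two times. We ask when combinatorial complexity alone controls this term. Consider the continuous $[0,1]$-valued functions for which the translates of each level set have VC dimension at most $d$, where $d\ge2$. We prove that their risks are uniformly Lipschitz in $\ln t$ if and only if the characteristic exponent satisfies the sector condition $|\psi|\le\kappa|\mathrm{Re}\,\psi|$. The best Lipschitz constant equals the least such $\kappa$, up to a factor polynomial in $d$. For symmetric processes the risk is analytic in time and the constant is at most $36\sqrt d$, which is the optimal order. For every Lévy process, the smallest risk in a translation-invariant class is Lipschitz in $\ln t$ with constant $O(d)$. No moment or density assumption is used. The main tool is a spectral radius estimate for convolution powers that is uniform over all measures.

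**Keywords:** Lévy process, discrepancy, VC dimension, sector condition, convolution power, risk bound

## 1. Introduction

When the law of the data changes with time, a risk bound has two parts. One is the sampling error, which is controlled by the complexity of the function class. The other is the discrepancy between the laws at different times, which is usually assumed small or estimated from data (Mohri and Muñoz Medina, 2012; Kuznetsov and Mohri, 2015).

Zhang and Tao (2013) studied samples from a Lévy process $\{Z_t\}$. Their discrepancy term $\Sigma_N^{(*)}$ is built from
$$\sup_{f\in\mathcal F}|\mathbb Ef(Z_t)-\mathbb Ef(Z_s)|.$$
They treat it and the complexity of $\mathcal F$ as two separate obstacles to convergence, and they leave it unestimated. However, the laws of a Lévy process form a convolution semigroup, so they cannot change arbitrarily. This suggests our question: *for which Lévy processes does low combinatorial complexity already force a small discrepancy?*

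The closest results we know come from the theory of uniform limit theorems (Arak and Zaitsev, 1988). For a law $F$ with nonnegative characteristic function, Zaitsev (1988) showed that the convolution powers $F^n$ and $F^{n+1}$ differ by $O(1/n)$ on rectangles. Götze and Zaitsev (2018) give the form $c(m)/n$ for polyhedra defined by $m$ linear forms, with $c(m)$ unspecified. This yields a discrepancy bound $c(m)|\ln(t/s)|$ for symmetric Lévy processes and polyhedra. We replace symmetry by a necessary and sufficient condition, and polyhedra by a VC hypothesis. In the symmetric case we also find the optimal order of the constant.

Three other lines of work are related. The sector condition comes from the $L^2$ theory of Dirichlet forms (Berg and Forst, 1973). Pisier (1982) proved analyticity of symmetric convolution semigroups on $L^p$ spaces, $1<p<\infty$, with values in a K-convex space, whereas our estimates are in the supremum norm. The VC dimension of the translates of a set was used by Alon et al. (2019) and Sisask (2021) to prove regularity of sets and their convolutions under density or small-doubling hypotheses.

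### 1.1 Overview of Main Results

Theorem 5 answers the question: the discrepancy is Lipschitz in $\ln t$ exactly when the sector condition holds. Theorem 6 gives analyticity and the constant $36\sqrt d$ for symmetric processes. Theorem 7 shows what remains true for all Lévy processes. Theorem 8 is a risk bound of order $N^{-1/2}$ with no residual discrepancy term.

The main step is Theorem 3. It states that if a measure has a small Fourier transform, then its convolution powers are small on functions of bounded complexity, at a rate that does not depend on the measure.

### 1.2 Organization of the Paper

Section 2 fixes the setting, and Section 3 defines the two parameters in our bounds. Section 4 states two inequalities for convolution powers. Section 5 contains the discrepancy bounds, Section 6 discusses convergence and sharpness, and Section 7 concludes. Theorems 3–7 are proved in the appendices.

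## 2. Problem Setup

Let $\{Z_t\}_{t\ge0}$ be a Lévy process in $\mathbb R^K$ that is not identically zero. Let $P_t$ be the law of $Z_t$, and define $\psi$ by $\mathbb Ee^{i\langle\theta,Z_t\rangle}=e^{t\psi(\theta)}$. For a Borel function $f:\mathbb R^K\to[0,1]$, a window $0<T_1<T_2$ and times $t_1,\dots,t_N\in[T_1,T_2]$, put
$$\mathrm E_tf=\int f\,dP_t,\qquad \mathrm Ef=\frac1{T_2-T_1}\int_{T_1}^{T_2}\mathrm E_tf\,dt,\qquad \mathrm E_Nf=\frac1N\sum_{n=1}^Nf(Z^{(n)}),$$
where the sample $Z^{(n)}$ has law $P_{t_n}$. The discrepancy term of Zhang and Tao is
$$\Sigma_N^{(*)}=\sup_{t\in[T_1,T_2]}\frac1N\sum_{n=1}^N\sup_{f\in\mathcal F}|\mathrm E_{t_n}f-\mathrm E_tf|.$$

We look for inequalities that do not depend on the unit of time, namely
$$|\mathrm E_tf-\mathrm E_sf|\le L\,|\ln(t/s)|\qquad(s,t>0).\tag{1}$$
If (1) holds on $\mathcal F$, then $\Sigma_N^{(*)}\le L\ln(T_2/T_1)$.

Throughout, $d\ge1$ is an integer and $c,C,C_1,C_2$ are positive absolute constants.

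## 3. Translation Dimension and Sector Constant

One parameter describes the function and the other describes the process.

### 3.1 Translation Dimension

**Definition 1** *The translation dimension of a set $A\subset\mathbb R^K$ is the VC dimension of $\{A-x:x\in\mathbb R^K\}$. The translation dimension $\mathrm{td}(f)$ of $f:\mathbb R^K\to[0,1]$ is the supremum of the translation dimensions of the sets $\{f>r\}$.*

This is a property of a single function. Here are some examples.

- An intersection of $m$ half-spaces has translation dimension at most $m$. Indeed, each point of a shattered set must be the unique maximizer, within that set, of one of the $m$ linear forms.
- Balls in $\mathbb R^J$ form a class of VC dimension $J+1$. Hence the truncated channel-estimation loss $\min\{\|\mathbf y-\mathbf H\mathbf x-\mathbf n\|^2,1\}$, with $\mathbf y\in\mathbb R^J$, has translation dimension at most $J+1$. These losses form a class that is closed under translations of $(\mathbf x,\mathbf y)$.
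- The function $\frac12(1+\cos(\langle\theta,z\rangle+\alpha))$ has translation dimension at most 2. Indeed, if a proper arc of the circle contains three points, any rotation of it that contains the middle point contains one of the other two.

### 3.2 Sector Constant

**Definition 2** *The sector constant is the least $\kappa\ge1$ such that $|\psi(\theta)|\le\kappa|\mathrm{Re}\,\psi(\theta)|$ for all $\theta$. If there is no such number, then $\kappa=\infty$.*

We have $\kappa=1$ exactly for symmetric processes. The constant is finite for nondegenerate strictly stable processes, and for centered processes with finite variance and a nondegenerate Gaussian component. It is infinite for processes with a finite nonzero mean and for the compensated Poisson process.

## 4. Inequalities for Convolution Powers

The two inequalities of this section concern general measures.

### 4.1 Notations

Products and powers of measures are convolutions. For a complex measure $\sigma$ we use the following notation.

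- $\|\sigma\|$ is the total variation norm.
- $\hat\sigma(\theta)=\int e^{i\langle\theta,z\rangle}\sigma(dz)$.
- $\|\sigma\|_f=\sup_x|\int f(x+z)\,\sigma(dz)|$ and $\|\sigma\|_A=\sup_x|\sigma(A-x)|$.

By Fubini's theorem and the formula $f=\int_0^1\mathbf 1_{\{f>r\}}dr$,
$$\|\sigma\|_f\le\|\sigma\|,\qquad\|\sigma\tau\|_f\le\|\sigma\|_f\|\tau\|,\qquad\|\sigma\|_f\le\sup_r\|\sigma\|_{\{f>r\}}.\tag{2}$$

### 4.2 Spectral Inequality

**Theorem 3** *There is an absolute constant $k_0$ with the following property. Let $f$ be continuous with $\mathrm{td}(f)\le d$. Let $\mu$ be a complex measure with $\|\mu\|\le1$ and $\sup|\hat\mu|\le1/2$. Then, for all integers $k\ge\max\{d,k_0\}$ and $n\ge k^{23}$,*
$$\|\mu^n\|_f\le e^{-k}.$$
*In particular, for all $n\ge1$,*
$$\|\mu^n\|_f\le\varepsilon_n:=\min\{1,\,C(d^{23}/n)^4\}.\tag{3}$$

No such estimate holds in total variation. This failure is the Wiener–Pitt phenomenon (see Nikolski, 1999). Theorem 3 shows that continuous functions of bounded translation dimension do not detect it.

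### 4.3 Decoupling Inequality

**Theorem 4** *Let $X,Y$ be random vectors in $\mathbb R^K$, possibly dependent. Let $G$ be the law of $X+Y$, and let $H$ be the convolution of the laws of $X$ and $Y$. Let $f$ be Borel with $\mathrm{td}(f)\le d$. Then, for all $n\ge1$,*
$$\|(zG+(1-z)H)^n\|_f\le12$$
*whenever $z\in\mathbb C$ satisfies $|z-\frac12|\le\frac1{6\sqrt d}$ or $|z|\le\frac1{64d}$.*

Cauchy's estimate at $z=0$ gives
$$\|H^{n-1}(G-H)\|_f\le768\,d/n.\tag{4}$$

## 5. Discrepancy Bounds for Lévy Processes

Let $L_d\in[0,\infty]$ be the least constant for which (1) holds for all continuous $f$ with $\mathrm{td}(f)\le d$. The following is our main result.

**Theorem 5** *For every Lévy process as in Section 2 and every $d\ge2$,*
$$\frac{\kappa}{2e}\le L_d\le C\,d^{46}\kappa.$$
*In particular, $L_d$ is finite if and only if the sector condition holds.*

The lower bound comes from cosines. So, up to a factor depending only on $d$, no function of translation dimension $d$ has a risk that changes faster than that of the worst cosine. Inequality (1) passes to pointwise limits, so it also covers indicators of balls and polyhedra.

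For symmetric processes, continuity of $f$ is unnecessary and much more is true.

**Theorem 6** *Let the process be symmetric, and let $f$ be Borel with $\mathrm{td}(f)\le d$. For each $t>0$, the function $s\mapsto\mathrm E_sf$ extends holomorphically to the disc $|s-t|<t/(3\sqrt d)$, and is bounded there by 12. Consequently*
$$\Big|\frac{\partial^j}{\partial t^j}\mathrm E_tf\Big|\le12\,j!\,\Big(\frac{3\sqrt d}{t}\Big)^j\qquad(j\ge1),$$
*and (1) holds with $L=36\sqrt d$.*

When $\kappa=\infty$, individual risks can change arbitrarily fast. The next theorem shows that one random translation compensates for this, for all functions at once.

**Theorem 7** *Let $Z$ be any Lévy process and $Z'$ an independent copy. For Borel $f$ with $\mathrm{td}(f)\le d$ and $0<s\le t$,*
$$|\mathbb Ef(Z_t-Z'_{t-s})-\mathrm E_sf|\le Cd\ln(t/s).\tag{5}$$
*If $\mathcal F$ consists of such functions and is closed under translations, then*
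$$0\le\inf_{f\in\mathcal F}\mathrm E_tf-\inf_{f\in\mathcal F}\mathrm E_sf\le Cd\ln(t/s).\tag{6}$$

## 6. Convergence Analysis

We first derive a risk bound and then examine the role of $d$.

### 6.1 Rate of Convergence

Here the samples are independent. They may come from independent paths, or be increments of one path over disjoint intervals of lengths $t_n$. Some such assumption is needed: for positions on one Brownian path in a fixed window, the empirical risk has a random limit as the grid is refined.

Let $\Delta_N$ be the Kolmogorov distance between the empirical distribution of $t_1,\dots,t_N$ and the uniform distribution on $[T_1,T_2]$.

**Theorem 8** *Let $\mathcal F$ be a countable class of continuous $[0,1]$-valued functions with pseudo-dimension at most $v$, where $v\ge1$, and with $\mathrm{td}(f)\le d$ for each $f\in\mathcal F$. Suppose that $\kappa<\infty$ and that the samples are independent. Put $L=Cd^{46}\kappa$, or $L=36\sqrt d$ in the symmetric case. With probability at least $1-\epsilon$,*
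$$\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|\le C\sqrt{\frac{v+\ln(1/\epsilon)}N}+L\,\Delta_N\ln\frac{T_2}{T_1}.$$

**Proof.** The first term bounds $\sup_f|\mathrm E_Nf-\frac1N\sum_n\mathrm E_{t_n}f|$. This is the standard consequence of symmetrization, Dudley's entropy bound and the bounded differences inequality, none of which requires identical distributions. Integration by parts and (1) give
$$\Big|\mathrm Ef-\frac1N\sum_n\mathrm E_{t_n}f\Big|\le\Delta_N\int_{T_1}^{T_2}\frac Lt\,dt.\qquad\blacksquare$$

For equally spaced times, $\Delta_N\le1/N$. The drift of the law then costs only $O(1/N)$, and the i.i.d. rate is recovered. By comparison, the bound of Zhang and Tao contains $2\Sigma_N^{(*)}$, which generally does not tend to zero.

### 6.2 Sharpness

*The order $\sqrt d$ in Theorem 6 is optimal.* Take standard Brownian motion in $\mathbb R^K$ with $K=d-1\ge1$, and let $f$ be the indicator of the centered ball of radius $\sqrt K$. Then $\mathrm E_tf=\Pr\{\chi_K^2\le K/t\}$. The derivative at $t=1$ has absolute value $(K/2)^{K/2}e^{-K/2}/\Gamma(K/2)\ge c\sqrt K$.

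*The order $d$ in (5) is optimal.* Take $d$ independent unit-rate Poisson coordinates, $f=\mathbf 1_{[0,\infty)^d}$, $s=1$ and $t=1+h$. The left side of (5) is $1-(1-h/e+O(h^2))^d$, which is asymptotic to $dh/e$ as $h\to0$.

*A complexity hypothesis is necessary, even for $K=\kappa=1$.* Let $Z_t=\sum_{j\ge1}2^{-j^2}S_j(t)$, where the $S_j$ are independent unit-rate simple symmetric random walks. Since
$$\sum_j\sum_{i>j}2^{j^2-i^2}\,\mathbb E|S_i(t)|<\infty,$$
we have $\cos(\pi2^{j^2}Z_t)-(-1)^{S_j(t)}\to0$ almost surely. The Cesàro means of these cosines therefore converge to $e^{-2t}$, so the laws $P_t$ are mutually singular. Thus for any $s\ne t$, some smooth $[0,1]$-valued $f$ has $\mathrm E_tf-\mathrm E_sf>0.9$.

## 7. Conclusion

Translation dimension makes the discrepancy of a Lévy process Lipschitz in $\ln t$ exactly when the sector condition holds. The dependence on $\kappa$ in Theorem 5 is optimal, and so is the dependence on $d$ in Theorem 6 and in (5). We have not optimized the exponent 46. We do not know whether $C\kappa\sqrt d$ suffices in Theorem 5, or whether $\sqrt d$ suffices in (6).

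## Appendix A. Tools

We use three published results.

**(T1)** (Haussler, 1995.) Let $Q$ be a probability measure and $0<\epsilon\le1$. The indicators of a class of VC dimension at most $d$ contain an $\epsilon$-net in $L^2(Q)$ of size at most $e(d+1)(2e/\epsilon^2)^d\le(30/\epsilon^2)^d$.

**(T2)** (Dudley's bound; see van der Vaart and Wellner, 1996.) Give $\mathbb C^m$ the normalized norm $(\frac1m\sum|a_i|^2)^{1/2}$. Suppose $T\subset\mathbb C^m$ lies in the centered ball of radius $s$ and has covering numbers $\mathcal N(\epsilon)$. For independent random signs $\xi_i$,
$$\mathbb E\sup_{a\in T}\Big|\sum_i\xi_ia_i\Big|\le C\sqrt m\int_0^s\sqrt{\ln(2\mathcal N(\epsilon))}\,d\epsilon.$$

**(T3)** (Hypercontractivity; see O'Donnell, 2014, Chapter 10.) On $\{1,\dots,r\}^n$ with the uniform measure, let $T_\rho$ be the $n$-th tensor power of $h\mapsto\rho h+(1-\rho)\mathbb Eh$. If $q>2$ and $0\le\rho\le(qr)^{-1/2}$, then $\|T_\rho h\|_q\le\|h\|_2$.

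In Lemmas 9–11, all measures are finitely supported and $A$ has translation dimension at most $d$. All suprema over translates are then attained.

**Lemma 9** *Let $\|\sigma_1\|,\dots,\|\sigma_m\|\le b$ and $0<\epsilon\le b$. The set $\{(\sigma_i(A-y))_{i\le m}:y\in\mathbb R^K\}$ has an $\epsilon$-net of size at most $(30b^2/\epsilon^2)^d$ in the normalized norm.*

**Proof.** Take a probability measure $Q\ge\frac1{mb}\sum|\sigma_i|$. For any sets $B,B'$ we have $\frac1m\sum|\sigma_i(B)-\sigma_i(B')|^2\le b^2Q(B\triangle B')$. Apply (T1). ∎

A *unit* is a measure $w\delta_x$ with $|w|=1$. Units form a group, and multiplication by a unit preserves $\|\cdot\|_A$.

**Lemma 10** *Let $U$ be a random unit with finitely many values, and let $\mu=\mathbb EU$. To each value $u$ attach a measure $\sigma_u$ with $\|\sigma_u\|\le b$ and $\|\sigma_u\|_A\le s$, where $0<s\le b$. If $\Pr\{\sigma_U\ne0\}\le p$, then for $n\ge1$,*
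$$\mathbb E\|\sigma_U\,\mu^n(U-\mu)\|_A\le C_1s\sqrt{\frac{p\,d\ln(eb/s)}n}.$$

**Proof.** By (2), it suffices to prove this with $\mu^{n-1}$ in place of $\mu^n$. Multiply each $\sigma_u$ by a suitable unit, so that
$$\|\sigma_u\mu^{n-1}(u-\mu)\|_A=[\sigma_u\mu^{n-1}(u-\mu)](A).$$
Put $h_y(u)=\sigma_u(A-y)$ and $\tilde h_y=\mathbb Eh_y(U)$. Let $U_1,\dots,U_n$ be independent copies of $U$, and write their product as $W\delta_Y$.

For each $i$, the expectation to be bounded equals $\mathbb E[W(h_Y(U_i)-\tilde h_Y)]$. Averaging over $i$ and symmetrizing, we bound it by
$$\frac1n\mathbb E\sup_y\Big|\sum_i(h_y(U_i)-\tilde h_y)\Big|\le\frac2n\mathbb E\sup_y\Big|\sum_i\xi_ih_y(U_i)\Big|.$$
Condition on the $U_i$, and let $m$ be the number of $i$ with $\sigma_{U_i}\ne0$. Since $|h_y|\le s$, Lemma 9 and (T2) bound the conditional expectation of the last supremum by $Cs\sqrt{md\ln(eb/s)}$. Finally, $\mathbb E\sqrt m\le\sqrt{np}$. ∎

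## Appendix B. Proof of Theorem 3

We show that if one power of $\mu$ is not small on $A$, then a much higher power of a nearby measure is not small on $A$. Iterating this will contradict the Fourier bound. Step 2 below is a version of the dissociated-set argument of inverse Littlewood–Offord theory (compare Arak and Zaitsev, 1988; Tao and Vu, 2009).

**Lemma 11** *Let $k\ge\max\{d,k_0\}$ be an integer, where $k_0$ is a large absolute constant. Suppose that $\|\mu\|\le1$ and $\|\mu^{k^{23}}\|_A\ge e^{-k}$. Put $k'=k^4$. Then there is a measure $\nu$, supported in the support of $\mu$, such that*
$$\|\nu\|\le1,\qquad\|\nu-\mu\|\le6/k,\qquad\|\nu^{(k')^{23}}\|_A\ge e^{-k'}.$$

**Proof.** Write $\mu=\mathbb EU$, where $U$ is a random unit with finitely many values, located in the support of $\mu$. If $\|\mu\|<1$, the leftover probability is split equally between two opposite units. Let $U_1,U_2,\dots$ be independent copies of $U$. Set
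$$n_0=k^{21},\qquad M=2k^3,\qquad\eta=k^{-k}.$$

*Step 1: a smoothed seminorm.* The numbers $s_j=\|\mu^{(k+2j)n_0}\|_A$, $0\le j\le k$, are nonincreasing and lie in $[e^{-k},1]$. Choose $j<k$ with $s_{j+1}\ge s_j/e$. Put $s=s_j$ and
$$|\sigma|_*=\|\mu^{(k+2j+1)n_0}\sigma\|_A.$$
Multiplication by a unit preserves this seminorm, and $|\sigma\tau|_*\le|\sigma|_*\|\tau\|$. We claim that
$$|\mu^{n_0}|_*\ge s/e,\qquad\mathbb E|U-\mu|_*\le k^{-9}s,\qquad\mathbb E\Big|\prod_{i=1}^k(U_i-\mu)\Big|_*\le k^{-9k}.\tag{7}$$

The first inequality is the choice of $j$. The second is Lemma 10 with $\sigma_u=\mu^{(k+2j)n_0}$, because $C_1\sqrt{d(k+1)/n_0}\le k^{-9}$.

For the third, let $\tau_r=\mu^{rn_0}\prod_{i\le r}(U_i-\mu)$. For $r<k$, condition on $U_1,\dots,U_r$ and apply Lemma 10 to $\tau_r$, with total variation bound $2^r$ and seminorm bound $\max\{\|\tau_r\|_A,k^{-9r}\}$. The logarithm in that lemma is at most $Ck\ln k$, so
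$$\mathbb E\|\tau_{r+1}\|_A\le\tfrac12k^{-9}\big(\mathbb E\|\tau_r\|_A+k^{-9r}\big).$$
By induction, $\mathbb E\|\tau_k\|_A\le k^{-9k}$. With (2), this proves (7).

*Step 2: few generators suffice.* For units $V_1,\dots,V_m$ and $a\in\mathbb Z^m$, write $V^a=\prod V_i^{a_i}$. We claim that for some $0\le m<M$ and some units $V_1,\dots,V_m$,
$$\Pr\big\{|U-V^a|_*\le\eta\text{ for some }a\in\{-1,0,1\}^m\big\}\ge1-1/k.\tag{8}$$

Suppose not. Scan $U_1,U_2,\dots$, and keep a term if it is farther than $\eta$ from every product, with exponents in $\{-1,0,1\}$, of the terms already kept. Until $M$ terms are kept, each trial succeeds with conditional probability greater than $1/k$. The expected number of trials needed is at most $kM=2k^4$. So with probability at least $3/4$, we keep $M$ terms among the first $8k^4$.

Now apply (7) and Markov's inequality to the sum over all $k$-subsets of these $8k^4$ indices. It follows that there is an outcome in which the kept terms $V_1,\dots,V_M$ satisfy
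$$\sum_{|I|=k}\Big|\prod_{i\in I}(V_i-\mu)\Big|_*\le\beta:=2(8k^4)^kk^{-9k}.\tag{9}$$
For $J\subset\{1,\dots,M\}$ let $V_J=\prod_{i\in J}V_i$. Applying the selection rule to the largest index in $J\triangle J'$ gives
$$|V_J-V_{J'}|_*>\eta\qquad(J\ne J').\tag{10}$$

From now on, take $|J|=M/2$. Let $\mathcal V$ be the linear span of the measures
$$\mu^{M/2-|I|}\prod_{i\in I}(V_i-\mu),\qquad I\subset\{1,\dots,M\},\ |I|<k.$$
Its dimension is at most $D:=M^k$. Expand $V_J=\prod_{i\in J}(\mu+(V_i-\mu))$. Terms with fewer than $k$ factors $V_i-\mu$ lie in $\mathcal V$. Group the other terms by the set $I$ of their first $k$ such factors. Each group sums to $\prod_{i\in I}(V_i-\mu)$ times a power of $\mu$ times a unit. By (9), $V_J$ is within $\beta$ of $\mathcal V$.

We have $|\sigma|_*=\max_x|\ell_x(\sigma)|$, where $\ell_x(\sigma)=[\mu^{(k+2j+1)n_0}\sigma](A-x)$. These functionals have finitely many distinct restrictions to $\mathcal V$. Among the restrictions, choose a basis of their span whose determinant has maximal modulus. By Cramer's rule, every restriction has coefficients of modulus at most 1 in this basis. After adding arbitrary points if necessary, we obtain $x_1,\dots,x_D$ with
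$$|\sigma|_*\le\sum_{i=1}^D|\ell_{x_i}(\sigma)|\qquad(\sigma\in\mathcal V).$$
Together with (10), this gives
$$\eta<\sum_{i=1}^D|\ell_{x_i}(V_J)-\ell_{x_i}(V_{J'})|+4D\beta\qquad(J\ne J').$$
Here $4D\beta=8\cdot16^kk^{-2k}\le\eta/2$. Put $\epsilon=\eta/(8D)$. The vectors $(\ell_{x_i}(V_J))_{i\le D}$ are then more than $4\epsilon$ apart in the normalized norm.

On the other hand, each of these vectors has the form $w\,(\sigma_i(A-y))_{i\le D}$, with $|w|=1$ and fixed measures $\sigma_i$ of norm at most 1. Lemma 9 and an $\epsilon$-net of the circle cover all such vectors by $(8/\epsilon)(30/\epsilon^2)^d$ balls of radius $2\epsilon$. Since $d\le k$, we conclude that
$$2^{k^3}\le\binom M{M/2}\le\frac8\epsilon\Big(\frac{30}{\epsilon^2}\Big)^d\le e^{Ck^2\ln k}.$$
This is false for large $k$, which proves (8).

*Step 3: passing to a higher power.* Fix $V_1,\dots,V_m$ as in (8). By (7) and (8), there is a set $B$ of values of $U$, of probability at least $1-2/k$, such that every $u\in B$ satisfies
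$$|u-\mu|_*\le k^{-8}s\quad\text{and}\quad|u-V^{a(u)}|_*\le\eta\ \text{ for a chosen }a(u)\in\{-1,0,1\}^m.$$
Put $n'=(k')^{23}$ and $l=k^6$. Let $W,W_1,\dots,W_{n'},W'_1,\dots,W'_l$ be independent, each with the law of $U$ conditioned on $B$.

The vector $\sum_ia(W_i)-\sum_ia(W'_i)$ takes at most $(3n')^M$ values. Let $a_0$ be a most likely value, and let $\mathcal E$ be the event that it occurs. On $\mathcal E$, replace factors one at a time along the chain
$$\prod W_i\ \longrightarrow\ V^{\sum a(W_i)}=V^{a_0}V^{\sum a(W_i')}\ \longrightarrow\ V^{a_0}\prod W_i'\ \longrightarrow\ V^{a_0}\mu^l.$$
Since $s\ge e^{-k}$, this gives
$$\Big|\prod W_i-V^{a_0}\mu^l\Big|_*\le(n'+l)\eta+lk^{-8}s\le s/10\quad\text{on }\mathcal E.$$
Also $|V^{a_0}\mu^l|_*\ge s/e$ by (7), because $l\le n_0$. Therefore
$$\Big|\mathbb E\Big[\mathbf 1_{\mathcal E}\prod W_i\Big]\Big|_*\ge\frac s4\Pr(\mathcal E)\ge\frac{e^{-k}}4(3n')^{-M}\ge e^{-k^4}.\tag{11}$$

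For $\theta\in(\mathbb R/2\pi\mathbb Z)^m$, put $q(\theta)=\mathbb Ee^{i\langle\theta,a(W)\rangle}$ and $\mu_\theta=\mathbb E[e^{i\langle\theta,a(W)\rangle}W]$. With $d\theta$ the uniform probability measure, independence gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod W_i\Big]=\int e^{-i\langle\theta,a_0\rangle}\,q(-\theta)^l\,\mu_\theta^{n'}\,d\theta.$$
By (11), some $\theta$ satisfies $|q(\theta)|^l\,\|\mu_\theta^{n'}\|_A\ge e^{-k^4}$. Both factors are at most 1. Hence $\|\mu_\theta^{n'}\|_A\ge e^{-k'}$ and $|q(\theta)|\ge1-k^{-2}$.

Let $\zeta=q(\theta)/|q(\theta)|$ and $\nu=\bar\zeta\mu_\theta$. Then $\|\nu\|\le1$ and
$$\|\nu-\mathbb EW\|\le\mathbb E|e^{i\langle\theta,a(W)\rangle}-\zeta|\le\sqrt{2-2|q(\theta)|}\le2/k.$$
Finally, $\|\mathbb EW-\mu\|\le2\Pr\{U\notin B\}\le4/k$. ∎

**Proof of Theorem 3.** First let $\mu$ have finite support $S$. By (2), it suffices to treat a set $A$. Suppose that $\|\mu^{k^{23}}\|_A\ge e^{-k}$.

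Iterate Lemma 11, with $k_j=k^{4^j}$ and $n_j=k_j^{23}$ for $j\ge1$. We obtain measures $\mu_j$ supported in $S$ with
$$\|\mu_j^{n_j}\|_A\ge e^{-k_j},\qquad\|\mu_j-\mu\|\le6\sum_{i\ge0}k^{-4^i}\le\frac14.$$
In particular, $\sup|\hat\mu_j|\le3/4$.

For a finitely supported $\sigma$, the sum $\sum_x|\sigma\{x\}|^2$ is the limit of the averages of $|\hat\sigma|^2$ over large cubes. The measure $\mu_j^{n_j}$ has at most $(n_j+1)^{|S|}$ atoms. The Cauchy–Schwarz inequality therefore gives
$$e^{-k_j}\le\|\mu_j^{n_j}\|\le(n_j+1)^{|S|/2}(3/4)^{n_j}.$$
This fails for large $j$, so the theorem holds for finite supports. It extends to countable supports by truncating, multiplying by a factor close to 1, and taking limits in total variation.

For general $\mu$, fix a Schwartz probability density $\chi$ with $\hat\chi$ supported in $(-\pi,\pi)^K$. Poisson summation gives
$$\sum_{j\in\mathbb Z^K}\chi(j-y)e^{i\langle\theta,j-y\rangle}=\hat\chi(\theta)\qquad(y\in\mathbb R^K,\ \theta\in[-\pi,\pi]^K).$$
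In particular, $\sum_j\chi(j-y)=1$. Define
$$\mu_{(h)}=\sum_{j\in\mathbb Z^K}\delta_{hj}\int\chi(j-z/h)\,\mu(dz).$$
Then $\|\mu_{(h)}\|\le1$. Also $\hat\mu_{(h)}(\theta)=\hat\chi(h\theta)\hat\mu(\theta)$ on the full period $h\theta\in[-\pi,\pi]^K$. So the discrete case applies to $\mu_{(h)}$.

The measure $\mu_{(h)}$ arises from $\mu$ by giving each point a random displacement, which tends to zero in probability as $h\to0$. Since $f$ is bounded and continuous, dominated convergence gives $\int f(x+\cdot)\,d\mu_{(h)}^n\to\int f(x+\cdot)\,d\mu^n$. This proves the first assertion.

Inequality (3) is trivial for $n\le\max\{d,k_0\}^{23}$. For larger $n$, take $k=\lfloor n^{1/23}\rfloor$. ∎

## Appendix C. Proof of Theorem 4

We bound the average of a Boolean matrix over correlated inputs. Such averages are studied for communication protocols by Girish et al. (2023). Here VC dimension takes the place of communication cost.

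**Proof of Theorem 4.** By (2), we may take $f=\mathbf 1_A$. Fix $x\in\mathbb R^K$ and an integer $r\ge2$, and put $q=4d$.

The conclusion of (T3) holds for complex $h$, because $T_\rho$ preserves positivity when $0\le\rho\le1$. It then holds for complex $\rho$ with $|\rho|\le1/(2\sqrt{rd})$. Indeed, $T_\rho=T_{|\rho|}T_w$ with $|w|=1$, and $T_w$ is unitary on $L^2$. Fix such a $\rho$.

Let $(X_{i,a},Y_{i,a})$, $i\le n$, $a\le r$, be independent copies of $(X,Y)$, and condition on them. For $\omega,\omega'\in\{1,\dots,r\}^n$, put
$$h_\omega(\omega')=\mathbf 1_A\Big(x+\sum_iX_{i,\omega_i}+\sum_iY_{i,\omega'_i}\Big).$$
The finite class $\mathcal H=\{h_\omega\}$ has VC dimension at most $d$. By (T1), for each $j\ge1$ it contains a $2^{-j}$-net $\mathcal H_j$ in $L^2$ of size at most $(30\cdot4^j)^d$. For large $j$, $\mathcal H_j=\mathcal H$.

Put $\mathcal H_0=\{0\}$, and link each member of $\mathcal H_j$ to a member of $\mathcal H_{j-1}$ within distance $2^{1-j}$. Bound the maximum over the links at level $j$ by their $\ell^q$ sum, and apply hypercontractivity. For uniform $\omega$, this gives
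$$|\mathbb E_\omega(T_\rho h_\omega)(\omega)|\le\mathbb E_\omega\max_{h\in\mathcal H}|T_\rho h(\omega)|\le\sum_{j\ge1}|\mathcal H_j|^{1/q}2^{1-j}\le\frac{2\cdot30^{1/4}}{\sqrt2-1}<12.$$

In $\mathbb E_\omega(T_\rho h_\omega)(\omega)$, the weight of $(\omega,\omega')$ is a product over coordinates. In each coordinate, the case $\omega_i=\omega_i'$ has total weight $z=\frac1r+(1-\frac1r)\rho$, and the case $\omega_i\neq\omega_i'$ has total weight $1-z$. The law of $X_{i,\omega_i}+Y_{i,\omega_i'}$ is $G$ in the first case and $H$ in the second. Averaging over the copies gives
$$|(zG+(1-z)H)^n(A-x)|\le12.$$
As $\rho$ varies, $z$ covers the disc $|z-1/r|\le1/(4\sqrt{rd})$. Take $r=2$ and $r=64d$. ∎

## Appendix D. Proofs of Theorems 5, 6 & 7

Write $\phi(t)=\mathrm E_tf$.

**Proof of Theorem 5.** For the lower bound, take $f(z)=\frac12(1+\cos(\langle\theta,z\rangle+\alpha))$ with $\psi(\theta)\ne0$. Then
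$$\sup_\alpha|t\phi'(t)|=\tfrac12\,t\,|\psi(\theta)|\,e^{t\,\mathrm{Re}\,\psi(\theta)}.$$
The supremum over $t$ is $|\psi(\theta)|/(2e|\mathrm{Re}\,\psi(\theta)|)$, read as infinite if the denominator vanishes. Now take the supremum over $\theta$.

For the upper bound, let $\kappa<\infty$ and put $D=d^{23}$. A linear change of time preserves $\kappa$ and can move any given time to $\kappa+1$. It therefore suffices to show that $\phi$ is differentiable at $\kappa+1$ with $|\phi'(\kappa+1)|\le CD^2$.

Let $\gamma(s)=\frac12s^2e^{-s}$. Put $g(s)=\gamma(s)\phi(\kappa+s)$ for $s\ge0$, and $g(s)=0$ for $s<0$. Then $g$ is continuous and $|\hat g|\le1$.

Fix a real $\omega$ with $|\omega|\ge4$, and put $\lambda=|\omega|/4$. Define
$$R=\int_0^\infty\lambda e^{-\lambda s}e^{i\omega s}P_s\,ds,\qquad\mu=P_{\kappa/\lambda}R.$$
Both have norm at most 1, and $\hat R=\lambda/(\lambda-i\omega-\psi)$. There are two cases.

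- Where $|\psi|\le2\lambda$, we have $|\hat R|\le1/2$.
- Where $|\psi|>2\lambda$, we have $|\mathrm{Re}\,\psi|\ge2\lambda/\kappa$, so $|\hat P_{\kappa/\lambda}|\le e^{-2}$.

Hence Theorem 3 applies to $\mu$. The measure $P_\kappa R^n$ is the product of $\mu^{\min\{n,\lfloor\lambda\rfloor\}}$ and a measure of norm at most 1. Thus
$$\|P_\kappa R^n\|_f\le\varepsilon_n+\varepsilon_{\lfloor\lambda\rfloor}.$$

An exponential variable of rate 1 is a geometric sum of exponential variables of rate $\lambda$. So $\gamma$ is a mixture of the Gamma densities of shape $n\ge3$ and rate $\lambda$, with weights
$$\pi_n=\binom{n-1}2\lambda^{-3}(1-1/\lambda)^{n-3}\le n^2\lambda^{-3}.$$
It follows that $\hat g(\omega)=\sum_n\pi_n\int f\,d(P_\kappa R^n)$. By (3),
$$|\hat g(\omega)|\le\lambda^{-3}\sum_nn^2\varepsilon_n+\varepsilon_{\lfloor\lambda\rfloor}\le C(D/|\omega|)^3.$$
Together with $|\hat g|\le1$, this gives $\int|\omega\hat g(\omega)|\,d\omega\le CD^2$. By Fourier inversion, $g$ is continuously differentiable with $|g'|\le CD^2$. Evaluating at $s=1$ completes the proof. ∎

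**Proof of Theorem 6.** In Theorem 4, take $X=Z_{h/2}$ and $Y=-X$. Then $G=\delta_0$, and $H=P_h$ by symmetry. Using (2) and (4) with $n=\lfloor t/h\rfloor+1$, we get $|\phi(t+h)-\phi(t)|\le768\,dh/t$. Thus $\phi$ is continuous on $(0,\infty)$.

Fix $t$, and consider the polynomials
$$\Phi_n(z)=\int f\,d\big(z\delta_0+(1-z)P_{2t/n}\big)^n.$$
By Theorem 4, they are bounded by 12 on the disc $|z-\frac12|<1/(6\sqrt d)$. For real $z$ in this disc, $\Phi_n(z)=\mathbb E\phi(2tB_n/n)$, where $B_n$ is binomial with parameters $n$ and $1-z$. Hence $\Phi_n(z)\to\phi(2t(1-z))$.

By Vitali's theorem, $\Phi_n$ converges on the whole disc to a holomorphic function bounded by 12. The substitution $s=2t(1-z)$ gives the extension, and Cauchy's estimates give the bounds on the derivatives. ∎

**Proof of Theorem 7.** By (2), it suffices to prove (5) for $f=\mathbf 1_A$. Write $\bar F$ for the reflection of a law $F$. We first show that every law $F$ satisfies
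$$\|F^n(\delta_0-F\bar F)\|_A\le Cd/n.\tag{12}$$

We may assume that $F$ is finitely supported. Indeed, replace $F$ by the empirical measure of a large sample, evaluate on $A-x$, and take expectations. The proportion of index tuples with a repetition tends to zero, so the general case follows. We may also assume $n=3m+2$ with $m\ge1$.

Let $U=\delta_X$, where $X$ has law $F$. Expanding the cube gives
$$F^2(\delta_0-F\bar F)=\mathbb E[(U-F)^3U^{-1}]-(\mathbb E[U^2]-F^2).$$
By (4) with $Y=X$, we have $\|F^{3m}(\mathbb E[U^2]-F^2)\|_A\le768\,d/m$. Put $b_j(u)=\|F^{jm}(u-F)^j\|_A$. It remains to prove that $\mathbb Eb_3(U)\le Cd/m$.

Choose $C_2$ so that $C_1s\sqrt{\ln(4e/s)}\le C_2s^{2/3}$ for $0<s\le4$. Fix $p\in(0,1)$, and set
$$s_0=1,\qquad s_{j+1}=C_2s_j^{2/3}\sqrt{d/(mp)}.$$
For $j=0,1,2$, let $p_j$ be the probability of the set $B_j=\{u:b_j(u)\le s_j,\ b_{j+1}(u)>s_{j+1}\}$. Apply Lemma 10 to $\sigma_u=\mathbf 1_{B_j}(u)F^{jm}(u-F)^j$, with $b=4$ and $s=\min\{s_j,4\}$. This gives
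$$p_js_{j+1}\le C_2s_j^{2/3}\sqrt{p_jd/m},$$
so $p_j\le p$. Since $b_0\le1$, we obtain
$$\Pr\big\{b_3(U)>C(d/(mp))^{19/18}\big\}\le3p.$$
Also $b_3\le8$. Integrating the quantiles of $b_3(U)$ gives
$$\mathbb Eb_3(U)\le3\int_0^1\min\big\{8,\,C(d/(mp))^{19/18}\big\}\,dp\le Cd/m.$$
This proves (12).

Now let $s<t$, and put $Q_h=P_h\bar P_h$. For $0<h\le s$, applying (12) to $F=P_h$ gives $\|P_s(\delta_0-Q_h)\|_A\le Cdh/s$. Choose $h$ so that $(t-s)/h$ is an integer, and telescope:
$$\|P_s-P_sQ_{t-s}\|_A\le Cd\,(t-s)/s.$$
The left side is also at most 1, and $P_sQ_{t-s}$ is the law of $Z_t-Z'_{t-s}$. This proves (5).

Finally, $\mathrm E_tf$ is an average of the time-$s$ risks of translates of $f$, which gives the lower bound in (6). Likewise, $\mathbb Ef(Z_t-Z'_{t-s})$ is an average of the time-$t$ risks of translates of $f$. Together with (5), this gives the upper bound. ∎
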